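# On the Memory Required for Competitive Probability Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability estimator is λ-competitive if, on every sequence, its code length is at most λ times that of any piecewise stationary model, plus a constant per segment. We determine how much memory this takes for every fixed $\lambda>1$. Let the competitor use contexts of order $k$ over $N$ letters and give no letter probability above $1-\varepsilon$, where $\varepsilon$ is at most a constant depending on $\lambda$. Then the least memory of a deterministic estimator is $\Theta(N^{k+1/\lambda}+\log(1/\varepsilon))$ bits. For a randomized estimator, judged by expected code length, it is $\Theta(N^{k+1/\lambda}+\log\log\log(1/\varepsilon))$ bits. The same estimators attain the optimal order of the constant per segment. For fixed $\varepsilon$ and $N\to\infty$ the randomized optimum is $(\lambda\log_2(e)/e+o(1))N^{k+1/\lambda}$ bits. Hidden constants depend on $\lambda$, and running time is not restricted.

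## 1 Introduction

**Background.** A statistical compressor predicts each letter from statistics gathered in its context and passes the prediction to an arithmetic coder. There are many contexts, so these statistics account for most of its memory. Two features of the data make them expensive. A large alphabet calls for many counters, and highly predictable data calls for wide counters.

On predictable data, even a small additive redundancy per letter can dwarf the ideal code length. A guarantee that stays meaningful there is multiplicative: the estimator should use at most $\lambda=1+\delta$ times as many bits as a competitor that may change its distributions from time to time. We ask how much memory such a guarantee requires.

**Previous Work.** Mattern [9] proved a guarantee of this form for relative frequencies with periodic discount (RFD). His competitors are piecewise stationary models without contexts whose probabilities are at most $1-\varepsilon$. For fixed $\delta$, his bound uses $O(N\log(N/\varepsilon))$ bits of memory and adds $O((N/\varepsilon)\log^2(N/\varepsilon))$ bits per segment. He proposed this as a route to finite state predictors with provable performance, a problem raised by Merhav and Feder [11]. He later suggested proving bounds of the same form for probability smoothing [10].

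Transition diagram methods [16, 19] achieve $\lambda=1$ with logarithmic cost per segment, but their memory grows with the input. Rajwan and Feder [14] and Meron and Feder [12] bound the additive redundancy of finite state predictors on binary sequences.

The closest work is by Gagie and Manzini [7]; see also [5, 6]. For constants $\lambda$, $k$ and $\mu>0$ they encode in one pass within $\lambda$ times the order-$k$ empirical entropy plus $\mu$ bits per letter. They use $N^{k+1/\lambda}\operatorname{polylog}(N)$ bits and show that no smaller exponent suffices. The exponent $k+1/\lambda$ is therefore theirs. Their bounds do not determine the order of the memory, and the constant $\mu$ leaves out the low-entropy regime.

**Our Contribution.** Fix $\lambda>1$, and let $\varepsilon$ be at most a constant depending on $\lambda$. For competitors of order $k$ with probabilities at most $1-\varepsilon$, we prove the following bounds, uniformly in $N$, $k$ and $\varepsilon$.

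| Estimator | Least memory in bits | Least cost per segment |
|---|---|---|
| deterministic | $\Theta(N^{k+1/\lambda}+\log\frac1\varepsilon)$ | $\Theta(N^{k+1/\lambda}+\log\frac1\varepsilon)$ |
| randomized | $\Theta(N^{k+1/\lambda}+\log\log\log\frac1\varepsilon)$ | $\Theta(N^{k+1/\lambda}+\log\frac1\varepsilon)$ |

In each row a single estimator attains both entries. The precision $\varepsilon$ is paid for once in the whole compressor, whereas RFD pays for it in every counter. In particular, a fixed alphabet needs only $O(1)$ bits per context and one shared timer.

We also find the leading constant of the memory in three limits. As $\varepsilon\to0$ with $N$ and $k$ fixed, the memory is asymptotic to $\frac1\lambda\log\frac1\varepsilon$ without randomization and to $\log\log\log\frac1\varepsilon$ with it. As $N\to\infty$ with $\varepsilon$ fixed, the randomized memory is asymptotic to $\frac{\lambda\log e}{e}N^{k+1/\lambda}$.

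Finally, we treat an arbitrary class of order-$k$ competitors whose probabilities are at least $\varepsilon$. A variant of Shtarkov's sum determines the memory, up to a constant factor, an additive $O((k+1)\log\frac1\varepsilon)$ and an arbitrarily small fixed increase of $\lambda$.

Section 2 gives the notation and the algorithm. Section 3 builds its components and bounds their memory. Section 4 analyzes its code length, Section 5 proves the lower bounds and treats arbitrary classes, and Section 6 lists open problems.

## 2 Preliminaries

**Notation.** The alphabet is $\mathcal X=\{1,\dots,N\}$ with $N\ge2$. Logarithms have base two, and $\log^+z=\max\{\log z,0\}$. We fix $\lambda=1+\delta>1$, let $k\ge0$ and $0<\varepsilon\le1/4$, and put
$$C=N^k,\qquad \nu=N^{1/\lambda},\qquad \kappa=\lambda\log(e)/e .$$
Hidden constants may depend on $\lambda$ and on other quantities declared fixed or constant. They never depend on $N$, $k$, $\varepsilon$ or the input. The symbol $o(\cdot)$ refers to $N\to\infty$. We often use
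$$\log\tfrac1{1-z}\le2z\quad(0\le z\le\tfrac12),\qquad z(1-z)^j\le\tfrac1{j+1}\quad(0\le z\le1).\tag{1}$$

**Models.** A model predicts a distribution on the next letter. A step costs $\log(1/q)$ bits if its letter was given probability $q$. We write $\ell(x^n;\cdot)$ for the total cost of $x^n=x_1\dots x_n$, and $\ell(J;\cdot)$ for the cost of an interval $J$ of steps. Predictions of total mass below one are harmless, since normalizing them only lowers the cost.

The *context* of step $t$ is $x_{t-k}\dots x_{t-1}$, where $x_t=1$ for $t\le0$. A *table* $p$ assigns a distribution $p(\cdot\mid c)$ to each context $c$. It is *$\varepsilon$-bounded* if no probability exceeds $1-\varepsilon$. A *piecewise stationary model* pws partitions the steps into $s$ intervals, called segments, and predicts with one table in each.

Let $\ell_\varepsilon(x^n;\mathrm{pws})$ be the code length of pws after the cost of each step has been raised to at least $\varepsilon$. Then $\ell_\varepsilon\le\ell+\varepsilon n$, and $\ell_\varepsilon=\ell$ if all tables are $\varepsilon$-bounded.

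**Definition 2.1.** A *machine* has finitely many states, an initial state, and one prediction per state. Its next state is a function of its current state and the letter. For a *randomized* machine, the distribution of the next state is such a function, and $\ell$ denotes the expected code length on a fixed input. The *memory* $B$ is the logarithm of the number of states.

A machine has no free clock and no free access to the context. Encoder and decoder share the random choices, which cannot be read again later.

**Definition 2.2.** A model mdl is *$(\lambda,A)$-competitive* for a set $\mathcal Q$ of tables if
$$\ell(x^n;\mathrm{mdl})\le\lambda\,\ell(x^n;\mathrm{pws})+As$$
for all $n$, all $x^n$ and every pws with $s$ segments and tables from $\mathcal Q$.

**Algorithm Shared Run Counters (SRC).** For each context $c$ the algorithm keeps the last letter $a[c]$, the length $r[c]$ of its current run, and two elementary models $E[c]$ and $F[c]$. It also keeps the current context, two counters $g$ and $w$, and one timer. It starts with $a[c]=1$ for all $c$ and a call to Clear. Treating runs separately is a standard device for low-entropy data; see Manzini [8].

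```
Predict, in context c:
    if g = R            (timer step)  take q from the timer;
                                      put 1-q on a[c], spread q uniformly
    else if r[c] >= rho (run step)    q = h(r[c] - rho);
                                      put 1-q on a[c], spread q as F[c] predicts
    else                (plain step)  predict as E[c] does

Update with letter x (a hit if r[c] >= 1 and x = a[c], otherwise a miss):
    in a timer step: on a hit advance the timer, on a miss Clear; return
    in a plain step: feed x to E[c]
    in a run step:   on a miss feed x to F[c]
    on a hit:   r[c] = r[c] + 1;  g = g + 1
    on a miss:  w = w + ceil(log(r[c] + 2));  a[c] = x;  r[c] = 1;  g = 0;
                if w >= W then Clear

Clear: set g, w and all r[c] to 0; restart the timer
```
**Figure 1:** Algorithm SRC.

We impose the following conditions.

**(C1)** The constant $\zeta\in(0,1/2]$ satisfies $\lambda':=\lambda-2\zeta>1$. We set $h(j)=h_0(j+1)^{-\lambda'}$, with $h_0$ chosen so that $\sum_{j\ge0}h(j)=1/2$. By (1), $\sum_j\log\frac1{1-h(j)}\le1$.

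**(C2)** There is a constant $\gamma\in(0,1]$ such that, with $\mu=\gamma/(8\rho)$, every input $y$, interval $J$ and distribution $p$ satisfy
$$\ell(J;E)\le\sum_{t\in J}\Big[\lambda\log\frac1{p(y_t)}-\gamma(1-p(y_t))+\mu\Big]+A_0.\tag{2}$$

**(C3)** Likewise, $\ell(J;F)\le\lambda\ell(J;p)+b|J|+A_0$ for a constant $b$.

**(C4)** The timer supplies $q\in[\zeta\varepsilon/2,1/2]$. Let a hit cost $\log\frac1{1-q}$ and a miss cost $\log\frac1q$. After a restart, the hits with $q>\zeta\varepsilon/2$ have total expected cost $O(\log\frac1\varepsilon)$. The first $j$ hits together with a subsequent miss have expected cost at most $\lambda'\log(j+1)+\zeta\varepsilon j+O(1)$.

**(C5)** The integer constant $\rho\ge2$ is large enough in terms of $\lambda,\zeta,\gamma,b$. The integers $W$ and $R$ satisfy $W=\Theta(C)$ and $\log R=\Theta(C+\log N)$. The proof of Lemma 4.1 fixes these three parameters.

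## 3 Algorithm SRC – Closeups

**The Run Lengths.** Calls to Clear divide the steps into *epochs*. Timer steps occur only at the end of an epoch. In each context, the letters of the epoch's other steps split into maximal *runs* of equal letters. All but the last of these runs are *completed*. Epochs, runs and step types depend only on the input.

Apart from timer steps, an epoch has at most $W$ misses and at most $R$ consecutive hits. Hence it has at most $W$ runs, each of length at most $(W+1)(R+1)$. A single entry of $r$ can thus need $\Theta(C+\log N)$ bits. We show that the whole array needs no more, up to a constant factor. The proof uses the last-exit argument known from counting Euler tours [1].

**Lemma 3.1.** *Between steps, the array $r$ can be described in $O(C+\log N)$ bits, given the array $a$.*

*Proof.* Let $\sigma(c)$ be the context that follows $c$ on letter $a[c]$, and define
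$$d[c]=r[c]-\sum_{c':\,\sigma(c')=c}r[c'].\tag{3}$$
The non-timer steps of the current epoch form a walk on the contexts. Departures minus arrivals equal zero at every context, apart from a contribution $\pm1$ at each end of the walk. The uncompleted runs contribute $d[c]$ to this balance at $c$. A completed run of length $m$ contributes $m$ departures at one context and $m$ arrivals at one context.

The function $\log(1+|z|)$ is subadditive, and a completed run of length $m$ has added at least $\log(1+m)$ to $w$. Therefore
$$\sum_c\log(1+|d[c]|)\le2+2w\le2+2W.$$
An integer $z$ has a prefix code of length $2\log(1+|z|)+O(1)$, so $d$ takes $O(C)$ bits. With $C$ more bits we record the zeros of $r$.

Equation (3) determines $r$ outside the cycles of $\sigma$, by induction from the contexts without a predecessor. It determines $r$ on a cycle as soon as one value on that cycle is known.

Consider a cycle on which $r$ has no zero, and the last step of the walk taken from a context $c$ of this cycle. That step read $a[c]$ and led to $\sigma(c)$, which lies on the cycle. So the walk ends there. Hence at most one cycle has no zero, and one value on it takes $O(\log W+\log R)$ bits. ∎

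**The Timer.** The randomized timer is a variant of Morris's approximate counter [13] with doubly exponential levels.

**Lemma 3.2.** *Condition (C4) is met by a deterministic timer with $O(\varepsilon^{-1/\lambda'})$ states and by a randomized timer with $O(\log\log\frac1\varepsilon)$ states.*

*Proof.* In both cases a hit with $q=\zeta\varepsilon/2$ costs at most $\zeta\varepsilon$.

*Deterministic timer.* After $j$ hits use $q=\max\{h(j),\zeta\varepsilon/2\}$, and stop counting once the second term is the maximum. The hits with $q=h(j)$ cost at most $1$ in total. The miss costs at most $\log(1/h(j))$.

*Randomized timer.* Put $\beta=(\lambda')^{1/3}$ and $q_i=\max\{2^{-\beta^i},\zeta\varepsilon/2\}$. The states are $0,\dots,m$, where $m=O(\log\log\frac1\varepsilon)$ is the first index with $q_m=\zeta\varepsilon/2$. The timer starts in state $0$, and state $i$ supplies $q_i$. For $i<m$, a hit moves state $i$ to $i+1$ with probability $q_i$.

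Once a state $i<m$ is reached, the hits in it have expected cost at most $2q_i/q_i=2$. This proves the first requirement.

Given $j$, let $i^*$ be the least integer with $\beta^{i^*-1}\ge\log(j+2)$. The states up to $i^*$ contribute at most $\beta^{i^*}+2(i^*+1)$ for the miss and for the hits outside state $m$. This is at most
$$\beta^2\log(j+2)+O(\log\log(j+4))\le\lambda'\log(j+1)+O(1).$$
For $i^*\le i<m$, state $i+1$ is reached within $j$ hits with probability at most $jq_i\le2^{-(\beta-1)\beta^{i-1}}$. So the later states contribute at most $\sum_{i\ge1}2^{-(\beta-1)\beta^{i-1}}(\beta^{i+1}+2)=O(1)$. ∎

**The Elementary Models.** We first handle competitors under which every letter is rare.

**Definition 3.3.** A distribution $p$ is *flat* if $N^{-2}\le p(x)\le\nu^{-1/5}$ for all $x$. A machine is a *name coder* with *margin* $\gamma$ and *overhead* $A_1$ if its cost on $J$ is at most $\lambda\ell(J;p)-\gamma|J|+A_1$, for every input, interval $J$ and flat $p$.

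Storing $\nu$ letters would take $\Theta(\nu\log N)$ bits. Our deterministic name coder avoids this by learning one more bit of a letter at each occurrence, as a digital search tree does [3].

**Lemma 3.4.** *For large $N$ there is a deterministic name coder with margin $1$ whose memory and overhead are $O(\nu)$.*

*Proof.* Set
$$D=\lceil\log N\rceil,\quad c_0=\max_{j\ge1}(\lambda\log j-j/2),\quad c_1=c_0+2\lambda+3,$$
$$M=2^{\lceil(D+c_1)/\lambda\rceil},\quad H=D-\log M.$$
Then $M=O(\nu)$, and $1\le H\le\delta\log M-c_1$ for large $N$.

*Construction.* Identify the letters with distinct leaves of the complete binary tree of depth $D$. Heights refer to this complete tree. The state is a pruned tree with positive integer weights on its leaves. Initially these leaves are the $M$ nodes of height $H$, each of weight $1$.

Suppose the leaf above letter $x$ has height $i$ and weight $v$. Then $x$ gets probability $v2^{-i}$ divided by the total weight. If $x$ occurs and $i>0$, we replace this leaf by its two children, each of weight $1$. If $i=0$, we increase $v$ by one. After each block of $M$ steps we return to the initial state. The total weight stays below $2M$, so the tree and its weights, written in unary, take $O(M)$ bits.

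*One step.* Consider the $j$-th occurrence of $x$ in the intersection of $J$ with a block. If $j\ge2H$, then $i=0$ and $v\ge j-H\ge j/2$, so the step costs at most $\log(M/j)+2$. If $j<2H$, then $v2^{-i}\ge\min\{2^{j-1-H},1\}\ge2^{j/2-1-H}$. In this case the step costs at most
$$\log M+2+H-j/2\le\lambda\log(M/j)-2\lambda-1.$$
For flat $p$ and large $N$ we have $\delta\log(1/p(x))\ge2\lambda+3$. So in both cases the cost is at most
$$\lambda\log\frac1{p(x)}-2\lambda-1+\lambda\log^+\frac{p(x)M}{j}.$$

*Summing.* Since $z^m/m!\le e^z$, we have $\sum_{j\ge1}\log^+(z/j)\le z\log e$. The last terms therefore sum to at most $2\lambda M$ per block. The interval $J$ meets at most $|J|/M+2$ blocks, which gives margin $1$ and overhead $4\lambda M$. ∎

The optimal constant is reached by storing a few randomly chosen letters in full. This is a slowed-down form of Ryabko's imaginary sliding window [15].

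**Lemma 3.5.** *Fix $\eta>0$. There is a constant $\gamma>0$ such that, for large $N$, some randomized name coder has margin $\gamma$, memory at most $(1+\eta+o(1))\kappa\nu$ and overhead $N^5$.*

*Proof.* Choose $\gamma\in(0,1/2)$ with $(1-\gamma)(1+\eta)>2^{4\gamma}$. Put
$$m=\Big\lceil\frac{(1+\eta)\kappa\nu}{(1-1/\lambda)\log N}\Big\rceil,\qquad\Lambda=\log\frac{\gamma N}{m},\qquad\tau=N^3.$$
Then $m\Lambda=(1+\eta+o(1))\kappa\nu$.

*Construction.* The state is a multiset of $m$ letters, initially all equal to $1$. It takes at most $m\log(e(N+m)/m)=(1+o(1))m\Lambda$ bits. A letter of multiplicity $Z$ gets probability $(1-\gamma)/N+\gamma Z/m$. After each step, every element is independently replaced by the current letter with probability $1/\tau$.

Before step $t$, the state is thus distributed as $m$ independent samples from a distribution $u_t$, where
$$u_{t+1}(x)-u_t(x)=(\mathbf 1[y_t=x]-u_t(x))/\tau.\tag{4}$$
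The expected cost of step $t$ is $f(u_t(y_t))$, where $f(u)$ is the expected cost for a binomial multiplicity $Z$ with parameters $m$ and $u$. The function $f$ is nonincreasing and takes values in $[0,\log N+1]$. For large $N$ it satisfies $|f'|\le m(\log N+1)\le N$.

*One step.* We claim that
$$f(u)\le\lambda\log(1/u)-2\gamma\qquad\text{for }0<u\le\nu^{-1/10}.\tag{5}$$
Separating $Z=0$ from $Z\ge1$ gives $f(u)\le\log N+2\gamma-(1-e^{-mu})\Lambda$. Since $\log N=\lambda\log\nu$, inequality (5) holds whenever
$$(1-e^{-mu})\Lambda\ge\lambda\log(\nu u)+4\gamma.\tag{6}$$

- If $mu\le\gamma$, the left side of (6) is at least $(1-\gamma)m\Lambda u\ge\kappa2^{4\gamma}\nu u$. Now (6) follows from $\kappa z\ge\lambda\log z$.
- If $\gamma<mu\le\log^2N$, the left side is $\Omega(\log N)$ and the right side is $O(\log\log N)$.
- If $mu>\log^2N$, Chebyshev's inequality gives $\Pr[Z<mu/2]\le4/\log^2N$. Hence $f(u)\le\log(2/(\gamma u))+o(1)$. This implies (5) directly, because $\delta\log(1/u)\ge(\delta/10)\log\nu\to\infty$.

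*Summing.* Fix a flat $p$ and a letter $x$, and let $G(u)=f(u)-\lambda\log(1/p(x))+2\gamma$. Then
$$uG(u)\le\lambda(p(x)-u)\log e\qquad\text{for }0\le u\le1.\tag{7}$$
For $u\le\nu^{-1/10}$ this follows from (5) and $\log z\le(z-1)\log e$. For larger $u$, monotonicity and flatness give $G(u)\le-(\lambda/10)\log\nu\le-\lambda\log e$.

Write $u_t$ for $u_t(x)$. By (4),
$$\sum_{t\in J:\,y_t=x}G(u_t)=\sum_{t\in J}u_tG(u_t)+\tau\sum_{t\in J}(u_{t+1}-u_t)G(u_t).$$
Each term of the last sum is within $N/\tau^2$ of $\int_{u_t}^{u_{t+1}}G$. These integrals telescope to $O(\log N)$.

Now sum over $x$. By (7), the first sums on the right total at most zero. The rest is at most $N^2|J|/\tau+O(N\tau\log N)\le\gamma|J|+N^5$. The left sides total the expected cost of $J$ minus $\lambda\ell(J;p)-2\gamma|J|$, which proves the lemma. ∎

We handle frequent letters by relative frequencies on a short list, with an escape to the name coder as in PPM [2].

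**Lemma 3.6.** *Fix $0<\gamma\le\min\{\delta,1\}$ and $\mu>0$. For large $N$, a name coder with margin $\gamma$, memory $B_1$ and overhead $A_1$ yields a machine that satisfies (2) with $A_0=A_1+o(\nu)$ and has memory $B_1+o(\nu)$. It is deterministic if the name coder is.*

*Proof.* Let $L=\lceil\sqrt\nu\rceil$, and let $\theta\in(0,1)$ be a small constant.

*Construction.* In each block of $L$ steps, list the distinct letters in order of appearance. The *token* of a letter is its position in the list, or $0$ if the letter is new. Predict each of the tokens $0,\dots,L$ in proportion to $\theta$ plus its count so far in the block. Spread the mass of token $0$ as the name coder predicts. The name coder is fed the new letters only and is never reset. The extra memory is $O(L\log N)=o(\nu)$.

*Tokens.* Let the token counts of a full block be $n_i$. The numerators of the token probabilities multiply to at least $\prod_{n_i\ge1}\theta\,n_i!/n_i$. The denominators multiply to at most
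$$\prod_{i=1}^L(i+2\theta L)\le L!\,2^{L\omega},\qquad\text{where }\omega=\int_0^1\log(1+2\theta/z)\,dz.$$
For any $\tilde p$ of total mass at most one, the multinomial theorem gives $L!/\prod_in_i!\le\prod_i\tilde p(i)^{-n_i}$. So the tokens cost at most
$$\sum_in_i\log\frac1{\tilde p(i)}+L\omega+\sum_{n_i\ge1}\log\frac{n_i}\theta.\tag{8}$$

*Comparison distributions.* Call $x$ *light* if $p(x)<L^{-1/2}$, and *heavy* otherwise. Let $v$ be $\theta$ plus the total probability of the light letters. In (8), give token $0$ weight $v$, the token of a heavy letter $x$ weight $p(x)$, and the token of a light letter $x$ weight $\theta p(x)$. Dividing these weights by $1+2\theta$ gives an admissible $\tilde p$.

On all of $J$, compare the name coder with
$$\hat p(x)=\big(p(x)\,\mathbf 1[x\text{ is light}]+\theta/N\big)/v .$$
This distribution is flat for large $N$.

*Summing.* Apart from $\omega+\log(1+2\theta)$ per step, a full block contributes the following.

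- A new light letter contributes at most $\log\frac1v+\lambda\log\frac v{p(x)}-\gamma\le\lambda\log\frac1{p(x)}-\gamma+\delta\log(1+\theta)$.
- A repeated light letter contributes at most $\log\frac1{\theta p(x)}+\log\frac2\theta$, including its share of the last sum in (8). For large $N$ this is at most $\lambda\log\frac1{p(x)}-\gamma$.
- A repeated heavy letter contributes $\log\frac1{p(x)}\le\lambda\log\frac1{p(x)}-\gamma(1-p(x))$.
- There are at most $\sqrt L$ heavy letters. Their first occurrences and the remaining terms of (8) contribute $O(\sqrt L\log N)=o(L)$.

The at most two partial blocks contribute $O(L\log N)$. As $\theta\to0$ we have $\omega\to0$. Choosing $\theta$ with $\omega+\log(1+2\theta)+\delta\log(1+\theta)\le\mu/2$ therefore proves (2). ∎

## 4 Code Length Analysis

**Bounds for One Epoch.** Fix a segment of the competitor with table $p$. We may assume that $p$ has finite code length on this segment.

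In each context we define a second distribution $p'$, omitting the context from the notation. Let $x^*$ be a most probable letter. If $p(x^*)=1$, put $p'=p$. Otherwise put $p'(x^*)=1/2$ and $p'(x)=p(x)/(2(1-p(x^*)))$ for $x\ne x^*$. Every letter other than $x^*$ has probability at most $1/2$, so
$$p'(x)\ge\frac{p(x)}2,\qquad p'(x)\ge\frac{p(x)}{4(1-p(a))}\quad\text{if }x\ne a\text{ and }p(x)>0.\tag{9}$$

We give each step with letter $x$ a *charge*.

| Step | Charge |
|---|---|
| plain | $\lambda\log\frac1{p(x)}-\gamma(1-p(x))+\mu$ |
| run or timer step, hit | $\log\frac1{1-q}$ |
| run step, miss | $\log\frac1q+\lambda\log\frac1{p'(x)}+b$ |
| timer step, miss | $\log\frac1q+\log N$ |

Timer charges are taken in expectation. The letters that the segment feeds to $E[c]$ or $F[c]$ form an interval of that model's input. By (C2) and (C3), the cost of SRC on the segment is therefore at most the total charge plus $2CA_0$.

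The *surplus* of a step is $\lambda\max\{\log(1/p(x)),\varepsilon\}$ minus its charge.

**Lemma 4.1.** *The parameters in (C5) can be chosen so that every finished epoch inside the segment has nonnegative total surplus.*

*Proof.* *One completed run.* Consider a run of $m$ letters $a$ that is followed in its context by $x\ne a$. Assign to it the steps of its letters $2,\dots,m$ and the step of $x$. Put $j=\max\{m-\rho,0\}$. We claim that these steps have surplus at least
$$\zeta\log(j+1)+\tfrac\gamma2\,\mathbf 1[x\ne x^*]-\tfrac\gamma8.\tag{10}$$

If $m<\rho$, all these steps are plain. Each has surplus at least $-\mu$, and the last has an additional $\gamma/2$ if $x\ne x^*$. Since $\mu\rho=\gamma/8$, the claim follows.

If $m\ge\rho$, put $\pi=1-p(a)$. The $\rho-1$ plain steps have surplus at least $\gamma(\rho-1)\pi-\gamma/8$. By (C1), (9) and (1), the $j$ remaining hits and the miss have surplus at least
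$$\lambda\log\frac1{\pi(1-\pi)^j}-\lambda'\log(j+1)-c_2\ \ge\ \zeta\log(j+1)+\zeta\log\frac1\pi-c_2,$$
where $c_2=1+\log(1/h_0)+2\lambda+b$. The minimum of $\gamma(\rho-1)\pi+\zeta\log(1/\pi)$ over $\pi\in(0,1]$ tends to infinity with $\rho$. We fix $\rho$ so that this minimum exceeds $c_2+\gamma/2$, and (10) follows.

*All non-timer steps.* Of two consecutive completed runs in a context, at least one is followed by a letter other than $x^*$. So the $n_c$ completed runs of context $c$ have total surplus at least
$$\zeta\sum\log(j+1)+\gamma n_c/8-\gamma/4.$$
The unassigned non-timer steps in $c$ are at most $\rho$ plain steps and the hits in run steps of the last run. Call the latter *spare*. Their total charge is at most $1$, and we do not yet count the competitor's cost on them.

We have $\lceil\log(m+2)\rceil\le\log(j+1)+\log(\rho+2)+1$, and first visits to contexts add at most $C$ to $w$. Hence there is a constant $\gamma'\in(0,1]$ such that the non-timer steps have surplus at least
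$$\gamma'w-3C,\tag{11}$$
where $w$ is the value just before Clear. Taking $W=\lceil3C/\gamma'\rceil$ settles every epoch that ends because $w\ge W$.

*Timer steps.* Otherwise the epoch ends with $j$ timer hits and a miss in some context $c$. This miss follows $R+j$ consecutive hits, during which the contexts follow the fixed map $\sigma$ of Lemma 3.1. Within $C$ steps they enter a cycle of length at most $C$. So at least $(R+j)/C-2$ of these hits occur in $c$, and at most $\rho$ of those are plain.

Let $U$ be the competitor's $\ell_\varepsilon$-cost on the spare steps and the timer steps. If $R\ge2C(\rho+2)$, then (1), applied to the hits and the miss in $c$, gives $U\ge\log\frac{R+j}{2C}$. Also $U\ge\varepsilon j$. Thus
$$\lambda U\ge(\lambda'+\zeta)\log\frac{R+j}{2C}+\zeta\varepsilon j.$$
By (C4), the timer steps are charged at most $\lambda'\log(j+1)+\zeta\varepsilon j+\log N+O(1)$. Together with (11), the epoch has surplus at least
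$$\zeta\log R-\lambda\log(2C)-\log N-3C-O(1).$$
This is nonnegative for a suitable $R$ with $\log R=\Theta(C+\log N)$. ∎

**Lemma 4.2.** *The steps that any one epoch shares with the segment have total surplus at least $-O(C+\log N+\log\frac1\varepsilon)$.*

*Proof.* The epoch has at most $\rho W$ plain steps, and each loses at most $\mu$. Hits in run steps lose at most $1$ per run.

By (9), a miss in a run step loses at most a constant times the amount it adds to $w$. These amounts total $O(W+\log R)$.

A timer hit with $q=\zeta\varepsilon/2$ has nonnegative surplus. By (C4), the other timer steps lose $O(\log\frac1\varepsilon)+\log N$ in total. ∎

**First Main Result.** It remains to plug in the components from Section 3.

**Theorem 4.3.** *Fix $\lambda>1$ and $\eta>0$. For all $N\ge2$, $k\ge0$ and $0<\varepsilon\le1/4$ there are machines such that*
$$\ell(x^n;\mathrm{SRC})\le\lambda\,\ell_\varepsilon(x^n;\mathrm{pws})+As$$
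*for every sequence and every pws with $s$ segments. In particular, they are $(\lambda,A)$-competitive for the $\varepsilon$-bounded tables. They can be chosen as follows.*

1. *Deterministic, with $B\le O(C\nu)+(\frac1\lambda+\eta)\log\frac1\varepsilon$ and $A=O(C\nu+\log\frac1\varepsilon)$.*
2. *Randomized, with $B\le O(C\nu)+\log\log\log\frac1\varepsilon$ and $A=O(C\nu+\log\frac1\varepsilon)$.*
3. *Randomized, with $B\le(\kappa+\eta)C\nu+O(C)+\log\log\log\frac1\varepsilon$ and $A=O(CN^5+\log\frac1\varepsilon)$.*

*Proof.* A segment consists of finished epochs and parts of at most two others. So Lemmas 4.1 and 4.2 give the inequality with
$$A=2CA_0+O(C+\log N+\log\tfrac1\varepsilon).$$
Let $B_E$ and $B_F$ be the memories of $E$ and $F$. By Lemma 3.1, the reachable states can be described in $C(B_E+B_F+O(\log N))$ bits plus the state of the timer. Choose $\zeta$ with $1/\lambda'\le1/\lambda+\eta$, and take the appropriate timer from Lemma 3.2.

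Whenever $N$ is too small for Lemmas 3.4–3.6, we pad the alphabet of the elementary model to a sufficient constant size. Its memory and overhead are then $O(1)$.

*The model $F$.* For an integer $b\ge1$, divide the letters into $\lceil N/2^{b-1}\rceil$ groups of size at most $2^{b-1}$. Predict the group by Lemmas 3.4 and 3.6 with $\mu=1$, and predict uniformly within the group. This satisfies (C3) with overhead $O(\nu)$. Its memory is $O(\lceil N/2^{b-1}\rceil^{1/\lambda})$, with a constant independent of $b$. Fix $b$ so that $B_F\le\eta\nu/3+O(1)$.

*The model $E$.* Take the name coder of Lemma 3.4 for parts 1 and 2. For part 3 take that of Lemma 3.5, with $\eta/(3\kappa)$ in place of $\eta$. Let $\gamma$ be the minimum of its margin and $\delta$. This fixes $\rho$ and then $\mu$, and Lemma 3.6 provides $E$.

In parts 1 and 2, both $B_E$ and $A_0$ are $O(\nu)$. In part 3, $A_0=O(N^5)$ and $B_E+B_F+O(\log N)\le(\kappa+\eta)\nu+O(1)$. ∎

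**Parameter Interaction.** The alphabet determines the memory per context, while $\varepsilon$ affects only the timer. We can therefore afford to make $\varepsilon$ very small.

**Example 4.4.** For inputs of length at most $n$, where $n\ge4$, take $\varepsilon=1/n$. A randomized machine with $O(N^{k+1/\lambda})+\log\log\log n$ bits then has expected code length at most
$$\lambda\,\ell(\mathrm{pws})+O\big(s(N^{k+1/\lambda}+\log n)\big)$$
for every pws, with no restriction on its probabilities.

## 5 Lower Bounds

**A Counting Bound.** Averaging the predictions of a randomized model over its random choices gives a deterministic model. By Jensen's inequality, this does not increase any code length. So every model satisfies
$$\sum_x2^{-\ell(x)}\le1\tag{12}$$
when $x$ ranges over a prefix-free set of words.

Let $\mathcal Q$ be a set of tables, one of which has only positive entries. For a nonempty word $x$, let $\ell^\circ(x)$ be the infimum over $\mathcal Q$ of the code length of $x$ when contexts are read cyclically. The next lemma uses periodic inputs, as in [7, 12], and is related to the Kraft inequality of Ziv and Lempel [20].

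**Lemma 5.1.** *If a machine is $(\lambda,A)$-competitive for $\mathcal Q$ with some finite $A$, then for every $n\ge1$,*
$$2^B\ge\sum_{x\in\mathcal X^n}2^{-\lambda\ell^\circ(x)}.$$

*Proof.* Let $\ell_z(x)$ be the code length of $x$ when the machine starts in state $z$. Then $m$ repetitions of $x$ cost at least $m\min_z\ell_z(x)$.

The competitor may cover the first $k$ repetitions by a separate segment of finite cost. Afterwards its contexts are the cyclic ones. Letting $m\to\infty$ gives $\min_z\ell_z(x)\le\lambda\ell^\circ(x)$. Hence $2^{-\lambda\ell^\circ(x)}\le\sum_z2^{-\ell_z(x)}$. Now sum over $x$ and apply (12) to each of the $2^B$ states. ∎

**Second Main Result.** The following memory bounds hold however large the cost per segment is allowed to be.

**Theorem 5.2.** *For each $\lambda>1$ there is an $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let a possibly randomized machine be $(\lambda,A)$-competitive for the $\varepsilon$-bounded tables, with $A$ finite. Then:*

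1. *$B=\Omega(C\nu)$, and $B\ge(\kappa-o(1))C\nu$ as $N\to\infty$, uniformly in $k$ and $\varepsilon$.*
2. *$B\ge\log\log\log\frac1\varepsilon-O(1)$.*
3. *If the machine is deterministic, then $B\ge\frac1\lambda\log\frac1\varepsilon-O(1)$.*
4. *$A=\Omega(C\nu+\log\frac1\varepsilon)$. This also holds for models with unbounded memory.*

*Proof.* Let $K=2^B$ be the number of states. We begin with part 2.

*Part 2.* Let $\varepsilon\le\pi\le1/4$. Feed independent letters that equal $2$ with probability $\pi$ and $1$ otherwise. Their entropy is at most $2\pi\log(1/\pi)$, and each letter is independent of the current state. Averaging the competitive bound and letting $n\to\infty$ shows that some state has a prediction $q$ with
$$\pi\log\frac1{q(2)}+(1-\pi)\log\frac1{q(1)}\le2\lambda\pi\log\frac1\pi.$$
The second term on the left is at least $q(2)$. So $q(2)<\sqrt\pi$ once $\pi$ is below a constant. Together with the first term, this gives
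$$\tfrac12\log\tfrac1\pi<\log\tfrac1{q(2)}\le2\lambda\log\tfrac1\pi .$$
For $\log(1/\pi)=(4\lambda)^i$ with integer $i$, these ranges are disjoint. Hence $K\ge\log\log(1/\varepsilon)/\log(4\lambda)-O(1)$, which proves part 2. We take $\varepsilon_0$ small enough that this also forces $K\ge2$.

*Part 1.* Let $n\ge\max\{2k,1\}$, and let $x$ be a uniformly random cyclic word of length $n$. Let $n_c$ be the number of occurrences of context $c$. Give every letter that follows $c$ probability $1/(n_c+2\varepsilon)$, which is at most $1-\varepsilon$. Since $N(1-\varepsilon)\ge1$, the remaining mass can be added so as to obtain an $\varepsilon$-bounded table.

The contexts at two distinct positions agree with probability $1/C$. Indeed, take the cyclic shift between the positions to be at most $n/2$. Each of the $k$ required equalities then fixes a new letter in terms of an earlier one. The context at a given position thus occurs at most $1+n/C$ times in expectation.

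By Jensen's inequality, $\mathbb E\,\ell^\circ(x)\le n\log(1+2\varepsilon+n/C)$. Lemma 5.1 and a second use of Jensen's inequality give
$$B\ge n\log N-\lambda\,\mathbb E\,\ell^\circ(x)\ge\Delta:=\lambda n\log\frac{\nu}{1+2\varepsilon+n/C}.\tag{13}$$

For $n=\lceil C\nu/e\rceil$ we obtain $\Delta=(\kappa-o(1))C\nu$.

For general $N$, require $\varepsilon_0\le(2^{1/\lambda}-1)/8$ and take $n=\lfloor C(\nu-1)/4\rfloor$. Then $\Delta\ge\lambda n\log\frac{2\nu}{\nu+1}$. Once $C\nu$ exceeds a constant, this $n$ is admissible and $\Delta=\Omega(C\nu)$. Below that constant, $B\ge1$ suffices.

*Part 3.* From any reachable state, feeding the letter $1$ leads into a cycle. A competitor pays at most $2\varepsilon$ per such letter, so the average cost on the cycle is at most $2\lambda\varepsilon$. After fewer than $K$ ones, the machine is therefore in a state that gives letter $2$ probability at most $2\lambda\varepsilon$. Feed $2$ there, and repeat this round indefinitely.

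Each round costs the machine at least $\log\frac1{2\lambda\varepsilon}$. If $2K>1/\varepsilon$, the claim already holds. Otherwise the distribution with $p(2)=1/(2K)$ and $p(1)=1-p(2)$ is $\varepsilon$-bounded and pays at most $\log(4K)$ per round. Thus $\lambda\log(4K)\ge\log\frac1{2\lambda\varepsilon}$.

*Part 4.* By (12), one of the words $1^j2$ with $1\le j\le\lceil1/\varepsilon\rceil$ costs at least $\log(1/\varepsilon)$. A competitor with two segments pays at most $2\varepsilon(j+1)\le3$. Hence $2A\ge\log(1/\varepsilon)-3\lambda$, which is $\Omega(\log\frac1\varepsilon)$ for small $\varepsilon_0$.

Next feed the last $k$ letters of the random word $x$ from part 1, followed by $x$. The first $n$ letters of this input are uniform, so its expected cost is at least $n\log N$. The competitor uses the uniform table for $k$ steps and then the table built for $x$. This gives $2A\ge\Delta-\lambda\log C$, which is $\Omega(C\nu)$ once $C\nu$ exceeds a constant. Below that constant, the first bound suffices. ∎

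Theorems 4.3 and 5.2 together give the results stated in the introduction.

**Corollary 5.3.** *Fix $\lambda>1$ and let $\varepsilon\le\varepsilon_0$. Let $B_{\rm det}$ and $B_{\rm rand}$ be the least memory of a deterministic and of a randomized machine that is $(\lambda,A)$-competitive for the $\varepsilon$-bounded tables with some finite $A$. Then*
$$B_{\rm det}=\Theta\big(N^{k+1/\lambda}+\log\tfrac1\varepsilon\big),\qquad B_{\rm rand}=\Theta\big(N^{k+1/\lambda}+\log\log\log\tfrac1\varepsilon\big).$$
*Both orders are attained together with the optimal order $A=\Theta(N^{k+1/\lambda}+\log\frac1\varepsilon)$. For fixed $N,k$ and $\varepsilon\to0$ we have $B_{\rm det}\sim\frac1\lambda\log\frac1\varepsilon$ and $B_{\rm rand}\sim\log\log\log\frac1\varepsilon$. For fixed $\varepsilon$ and $N\to\infty$ we have $B_{\rm rand}\sim\kappa N^{k+1/\lambda}$.*

**Arbitrary Classes.** Lemma 5.1 has an approximate converse that needs no structure in the class. Let $\mathcal Q$ be any nonempty set of tables whose probabilities are all at least $\varepsilon$. Let $\ell^*(x)$ be the infimum of the code length of $x$ over the tables in $\mathcal Q$ and over all initial contexts. Define
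$$\Gamma=\sup_{n\ge0}\ \log\sum_{x\in\mathcal X^n}2^{-\lambda\ell^*(x)}.$$
With $\lambda=1$ the inner sum would be Shtarkov's sum [17]. The construction below restarts in blocks, as in [4], and parses them like a universal variable-to-fixed length code [18].

**Theorem 5.4.** *Let $\mathcal Q$ be as above, and fix $\eta>0$.*

1. *Every machine that is $(\lambda,A)$-competitive for $\mathcal Q$ with finite $A$ has $B\ge\Gamma-\lambda k\log\frac1\varepsilon$.*
2. *Some deterministic machine is $(\lambda+\eta,A)$-competitive for $\mathcal Q$, with both $B$ and $A$ in $O(\Gamma+\log\frac1\varepsilon)$.*

*Proof.* The initial context affects only the first $k$ steps, so $\ell^\circ(x)\le\ell^*(x)+k\log(1/\varepsilon)$. Part 1 now follows from Lemma 5.1. Together with Theorem 4.3, it shows that $\Gamma$ is finite.

For part 2, let $V>0$ and call a word *open* if $\ell^*(x)<V$. Prefixes of open words are open. Every letter costs at least $\varepsilon$, so open words are shorter than $V/\varepsilon$. By the definition of $\Gamma$, their number is
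$$K\le(V/\varepsilon+1)\,2^{\Gamma+\lambda V}.$$

A *block* is a word that is not open but whose proper prefixes are. Every input parses uniquely into blocks and an open remainder, and there are at most $NK$ blocks. The machine stores the current open word and predicts according to the uniform distribution on blocks.

A block or remainder then costs at most $\log(NK)$. Since $N\le1/\varepsilon$, this is at most $(\lambda+\eta)V$ for a suitable $V=O(\Gamma+\log\frac1\varepsilon)$. The competitor pays at least $V$ for each block inside a segment. At most $s$ pieces of the parsing are not such blocks, so $A=(\lambda+\eta)V$ suffices. Finally, $B=\log K\le(\lambda+\eta)V$. ∎

## 6 Conclusion

For every fixed ratio $\lambda>1$ and sufficiently small $\varepsilon$, we have determined the order of the memory and of the cost per segment needed to compete with $\varepsilon$-bounded piecewise stationary models of order $k$. Both optima are attained at once. Each context needs $\Theta(N^{1/\lambda})$ bits, and one timer serves all contexts. Randomization shrinks this timer from $\Theta(\log\frac1\varepsilon)$ to $\Theta(\log\log\log\frac1\varepsilon)$ bits, but changes the memory per context by at most a constant factor.

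Three questions remain open.

- We do not know the leading constant for deterministic machines on large alphabets. Nor do we know whether the constant $\kappa$ is compatible with the optimal order of $A$.
- Our hidden constants grow as $\lambda\to1$. Bounds that are uniform in $\lambda$ would connect these results to those on additive redundancy.
- We have counted only the bits kept between steps. For $k>0$, a practical version of Algorithm SRC would need a data structure that maintains the description in Lemma 3.1 with fast updates.
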